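# A White-Noise Comparison Theorem for Colored, Non-Gaussian Structured Uncertainty under a Concentration Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study discrete-time, strictly causal linear systems in feedback with stochastic gains that are correlated in time and need not be Gaussian. The gains are the sum of a temporally independent part with diagonal covariance $\Sigma$ and an independent colored part that satisfies a concentration inequality with constant $\kappa$. This hypothesis is verified for processes obeying a log-Sobolev or Talagrand inequality, for nonlinear filters of finite incremental gain driven by Gaussian noise, and for irreducible aperiodic finite Markov chains.

We prove that the second moment of the closed-loop impulse response is at most that of a white-noise loop of variance $\Sigma+16\kappa I$ closed around the *mean* closed-loop system. If $\Sigma\ge2\kappa I$, it is at least that of the same loop with variance $\Sigma-2\kappa I$. Both bounds hold at every time, for every such system and any number of gains. In the stationary case they give corresponding spectral radius conditions for mean-square stability.

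We also derive an open-loop sufficient condition involving the product of the $H^1$ and $H^\infty$ norms. For a single gain it is necessary, up to a universal factor, for stability under all loop delays and all admissible noises. An example shows that $\kappa$ cannot be replaced by the peak spectral density or by the sub-Gaussian constant.

## I. Introduction

Multiplicative noise models uncertain coefficients, fading links and random media. Its second-order theory is well developed when the noise is independent from one instant to the next. Physical coefficients usually have memory, and often they are not Gaussian. This paper gives an input-output theory for a large class of such coefficients.

We state the problem first, so that earlier work can be compared with it. A strictly causal linear system $\mathcal M$ is connected to $n$ scalar gains by

$$
y=\mathcal Mu,\qquad u=r+w,\qquad r_t=\Gamma_tv_t,\qquad v=y+d, \tag{1}
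$$

where $\Gamma_t=\mathrm{Diag}(\gamma_t)$ and $w,d$ are additive disturbances. The gains have the form

$$
\gamma=\eta+\zeta . \tag{2}
$$

The process $\zeta$ is temporally independent, with diagonal covariance $\Sigma$, and may be absent. The process $\eta$ is independent of $\zeta$ and may be correlated both in time and across channels. Both have zero mean. The question is whether the variances in the loop stay bounded, which is called Mean-Square Stability (MSS).

For $\eta=0$ and Linear Time Invariant (LTI) $\mathcal M$, the answer is given by the spectral radius of a matrix of squared $H^2$ norms [2]–[4]. Bamieh and Filo [1] derived this result without state space models and extended it to mutually correlated gains; continuous time is treated in [5]. Their argument rests on the fact that a temporally independent gain whitens the signal passing through it. They pose temporally correlated gains as a problem for further work.

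Colored gains were studied for special classes of systems in [6]–[8]. For finite Markov chains there is an exact test that uses state space models of both the system and the noise [9]. For general processes there are Lyapunov conditions whose unknowns depend on the noise history [10]. Exact input-output conditions exist for certain random convolutions [11]. We know of no published extension of the $H^2$ condition to colored, non-Gaussian gains with constants that are uniform over all systems.

There are two obstacles. First, a colored gain is correlated with the signal it multiplies, so it changes the mean response of the loop. Second, the second moments no longer satisfy a closed equation. Our main result is that, under a concentration hypothesis, the second obstacle costs only a bounded shift in variance.

To preview it, let $\bar{\mathcal G}$ be the expected closed-loop map from $w$ to $y$, and let $\mathbf G^\circ$ be its matrix of squared $H^2$ norms. We attach to $\eta$ a number $\kappa$, its *intensity*, which for Gaussian noise is the peak of the spectral density. For LTI $\mathcal M$, stationary $\eta$ and finite $\mathbf G^\circ$,

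$$
\rho\big((\Sigma+16\kappa I)\,\mathbf G^\circ\big)<1\ \Longrightarrow\ \text{MSS}\ \Longrightarrow\ \rho\big((\Sigma-2\kappa I)\,\mathbf G^\circ\big)<1,
$$

where the second implication assumes $\Sigma\ge2\kappa I$. For $\eta=0$ this is the classical condition for uncorrelated gains.

Several ideas have precedents. Building second moments from the mean response is the ladder approximation for waves in random media [12], and our theorem is a rigorous form of it. Decoupling inequalities for Gaussian processes appear in [13], [14], and related ones are used for pinning models in [15]. Our verification of the hypothesis combines an elementary analogue of Wang's Harnack inequality [16] with the transport duality of [17]. For Markov chains it uses Marton's coupling method [21] and Gaussian smoothing as in [22].

Section II defines intensity and derives its basic consequences. Section III proves the comparison theorem and the stability conditions. Section IV bounds the intensity of standard noise models and shows that weaker hypotheses fail. Section V treats performance and computation. Two longer arguments are in the Appendix.

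## II. Preliminaries and Basic Results

Signals are real and defined for $t\ge0$, with zero initial conditions. The process $\eta$ has finite moments of all orders, while $\zeta$ needs only finite variance.

### Notation Summary

*1) Kernels.* An index $\alpha=(t,i)$ is a time and a channel. A linear system is a matrix $(M_{\alpha\beta})$. It is strictly causal if $M_{\alpha\beta}=0$ unless $\alpha$ is later than $\beta$. Inequalities written $\le$ are entrywise, $\preceq$ is the semidefinite order, and $A^{\circ2}$ is the entrywise square.

*2) Norms.* For an LTI system put $\hat M(\lambda)=\sum_tM_t\lambda^t$. Let $\int$ denote the average over $|\lambda|=1$, and let $\|\cdot\|$ be the spectral norm. Define

$$
\|\mathcal M\|_\infty=\operatorname{ess\,sup}\|\hat M\|,\qquad \|\mathcal M\|_1=\int\|\hat M\|,\qquad \|\mathcal M\|_{2,c}^2=\max_j\sum_i\|\mathcal M_{ij}\|_2^2 .
$$

Thus $\|\mathcal M\|_1$ is the Hardy space norm, and $\|\mathcal M\|_{2,c}^2\le\int\|\hat M\|^2\le\|\mathcal M\|_1\|\mathcal M\|_\infty$.

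*3) Multi-affine functions.* A function $F$ of finitely many variables $x_\alpha$, with values in a Euclidean space, is *multi-affine* if it is affine in each variable separately. For a set $S$ of indices write $\partial_S=\prod_{\alpha\in S}\partial_\alpha$. For levels $a_\alpha\ge0$ write $a^S=\prod_{\alpha\in S}a_\alpha$, and define

$$
N_aF(x):=\sum_Sa^S\,|\partial_SF(x)|^2 .
$$

A scalar subscript means that all levels are equal. By Taylor's formula, $N_aF(x)=\mathbb E|F(x+\xi)|^2$ when the $\xi_\alpha$ are independent with mean zero and variances $a_\alpha$. Expanding the definition gives

$$
N_{a+a'}F=\sum_Sa^S\,N_{a'}(\partial_SF),\qquad N_a(F_1F_2)=N_aF_1\cdot N_aF_2 . \tag{3}
$$

The second identity is for scalar functions of disjoint sets of variables.

### A. Input-Output Formulation of Mean-Square Stability

**Definition 1.** The loop (1) is *mean-square stable* if there is a constant $c$ with the following property. Whenever $w$ and $d$ are white, zero mean, independent of the gains, and have variances at most $1$ at all times, the variances of $u,y,v,r$ are at most $c$ at all times.

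For a deterministic gain sequence $x$, the map from $w$ to $y$ is

$$
G(x)=\big(I-M\,\mathrm{Diag}(x)\big)^{-1}M .
$$

With $G=G(\gamma)$, we have $y=Gw+G\Gamma d$ and $r=\Gamma Gw+(\Gamma+\Gamma G\Gamma)d$.

**Lemma II.1.** *The entry $G_{\alpha\beta}$ is multi-affine and depends only on gains at times strictly between those of $\beta$ and $\alpha$. If the times of $\beta,\alpha_1,\dots,\alpha_k,\alpha$ increase strictly, then*

$$
\partial_{\{\alpha_1,\dots,\alpha_k\}}G_{\alpha\beta}=G_{\alpha\alpha_k}G_{\alpha_k\alpha_{k-1}}\cdots G_{\alpha_1\beta}, \tag{4}
$$

*and the factors depend on disjoint sets of variables. All other derivatives vanish.*

*Proof.* The series for $G_{\alpha\beta}$ is a finite sum over paths from $\beta$ to $\alpha$ with increasing times. A path contributes an entry of $M$ for each step and a gain for each intermediate index. Differentiation retains the paths through $\alpha_1,\dots,\alpha_k$ and removes those gains. Cutting each path at these indices gives (4). ∎

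The *mean system* is $\bar G:=\mathbb E\,G(\gamma)$. The monomials $\zeta^S$ with at most one index at each time are orthogonal. Taylor's formula and Lemma II.1 therefore give

$$
\bar G=\mathbb E\,G(\eta),\qquad \mathbb E\,G_{\alpha\beta}(\gamma)^2=\mathbb E\,N_\Sigma G_{\alpha\beta}(\eta), \tag{5}
$$

where $N_\Sigma$ uses the level $\Sigma_{ii}$ in channel $i$.

### B. The Intensity of a Stochastic Gain

**Definition 2.** A zero-mean process $\eta$ has *intensity at most* $\kappa$ if every multi-affine $F$ satisfies

$$
\mathbb E|F(\eta)|^2\le\exp\big(\mathbb E\log N_{2\kappa}F(\eta)\big). \tag{6}
$$

In words, averaging over extra white noise of variance $2\kappa$ makes up for replacing an arithmetic mean by a geometric one. The condition involves only the noise. It is preserved when coordinates of $\eta$ are multiplied by constants in $[0,1]$. Section IV derives it from familiar assumptions.

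The next lemma takes the place of the whitening property.

**Lemma II.2.** *Let $\eta$ have intensity at most $\kappa$. For scalar multi-affine $F_0,\dots,F_k$ of disjoint sets of variables, evaluated at $\eta$,*

$$
\mathbb E\prod_jF_j^2\le\prod_j\mathbb E\,N_{2\kappa}F_j,\qquad \mathbb E\prod_jN_{2\kappa}F_j\ge\prod_j\mathbb EF_j^2 . \tag{7}
$$

*Every scalar multi-affine $F$ satisfies*

$$
\operatorname{Var}F\le\tfrac12\sum_{S\ne\emptyset}(2\kappa)^{|S|}\,\mathbb E(\partial_SF)^2 . \tag{8}
$$

*In particular, every finite segment of $\eta$ has covariance $\preceq\kappa I$.*

*Proof.* Put $L=\exp\sum_j\mathbb E\log N_{2\kappa}F_j$. Applying (6) to the product and using (3) gives $\mathbb E\prod F_j^2\le L$. Applying (6) to each factor gives $\prod\mathbb EF_j^2\le L$. By Jensen's inequality, $L$ is at most both $\prod\mathbb EN_{2\kappa}F_j$ and $\mathbb E\prod N_{2\kappa}F_j$. This proves (7).

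For (8), assume $\mathbb EF=0$ and put $D=N_{2\kappa}F-F^2$. Apply (6) to $1+\epsilon F$, for which

$$
N_{2\kappa}(1+\epsilon F)=1+2\epsilon F+\epsilon^2(F^2+D).
$$

Since $\log(1+s)\le s-s^2/2+s^3/3$, we obtain

$$
\log(1+\epsilon^2\mathbb EF^2)\le\epsilon^2(\mathbb ED-\mathbb EF^2)+O(\epsilon^3).
$$

Letting $\epsilon\to0$ proves (8). The last claim is the case of linear $F$. ∎

### C. The Variance Feedback System

For a nonnegative strictly causal kernel $\mathbf X$ and a nonnegative diagonal matrix $\Lambda$, define

$$
\mathbb V_\Lambda(\mathbf X):=\sum_{k\ge0}(\mathbf X\Lambda)^k\mathbf X=(I-\mathbf X\Lambda)^{-1}\mathbf X .
$$

Each entry is a finite sum. When $\eta=0$, (4) and (5) give $\mathbb E\,G^{\circ2}=\mathbb V_\Sigma(M^{\circ2})$. So $\mathbb V_\Lambda$ describes a white-noise loop of variance $\Lambda$; it is the diagonal case of the covariance feedback system of [1]. It is monotone in $\mathbf X$, and closing two loops in succession gives

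$$
\mathbb V_\Lambda\big(\mathbb V_{\Lambda'}(\mathbf X)\big)=\mathbb V_{\Lambda+\Lambda'}(\mathbf X). \tag{9}
$$

## III. Mean-Square Stability Conditions

We first compare the colored loop with two white ones. Stability conditions in terms of the mean system follow directly. A further argument then bounds the mean system in terms of $\mathcal M$.

### A. Comparison with White Noise

**Theorem III.1.** *Let $\mathcal M$ be any strictly causal linear system. Let the gains be as in (2), with $\eta$ of intensity at most $\kappa$. Then*

$$
\mathbb E\,G(\gamma)^{\circ2}\le\mathbb V_{\Sigma+16\kappa I}\big(\bar G^{\circ2}\big). \tag{10}
$$

*If $\Sigma\ge2\kappa I$, then also*

$$
\mathbb E\,G(\gamma)^{\circ2}\ge\mathbb V_{\Sigma-2\kappa I}\big(\bar G^{\circ2}\big). \tag{11}
$$

Neither time invariance, stationarity, nor smallness of $\kappa$ is assumed.

*Proof.* Put $\mathbf X=\bar G^{\circ2}$ and $\mathbf Y_{\alpha\beta}=\mathbb E\,N_{2\kappa}G_{\alpha\beta}(\eta)$.

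*Upper bound.* By (4) and the first inequality in (7),

$$
\mathbb E\big(\partial_{\{\alpha_1,\dots,\alpha_k\}}G_{\alpha\beta}(\eta)\big)^2\le\mathbf Y_{\alpha\alpha_k}\cdots\mathbf Y_{\alpha_1\beta},\qquad k\ge0. \tag{12}
$$

Summing with the weights in (5) gives

$$
\mathbb E\,G(\gamma)^{\circ2}\le\mathbb V_\Sigma(\mathbf Y). \tag{13}
$$

To bound $\mathbf Y$, write the term $S=\emptyset$ in its definition as a squared mean plus a variance. Then (8) gives

$$
\mathbf Y_{\alpha\beta}\le\mathbf X_{\alpha\beta}+\tfrac32\sum_{S\ne\emptyset}(2\kappa)^{|S|}\,\mathbb E\big(\partial_SG_{\alpha\beta}(\eta)\big)^2 .
$$

Using (12) again closes the inequality:

$$
\mathbf Y\le\mathbf X+\tfrac32\sum_{k\ge1}(2\kappa)^k\,\mathbf Y^{k+1}. \tag{14}
$$

Let $y(x)=\sum_{k\ge0}c_kx^{k+1}$ be the formal power series that solves

$$
y=x+\frac{3y^2}{1-2y}.
$$

Then $\sum_kc_k\kappa^k\mathbf X^{k+1}$ satisfies (14) with equality. For $k\ge1$, an entry of $\mathbf Y^{k+1}$ involves only entries of $\mathbf Y$ with smaller time lag. Induction on the lag shows that $\mathbf Y\le\sum_kc_k\kappa^k\mathbf X^{k+1}$.

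Iterating the scalar equation from $y=0$ produces series with nonnegative coefficients that increase to the $c_k$. At $x=1/16$ all iterates are at most $1/9$, because $\frac1{16}+\frac1{21}<\frac19$. Hence $\sum_kc_k16^{-k}\le16/9$. Since $c_0=1$, it follows that $c_k\le16^k$ for every $k$. Therefore

$$
\mathbf Y\le\mathbb V_{16\kappa I}(\mathbf X).
$$

Together with (13) and (9), this proves (10).

*Lower bound.* By (5) and (3),

$$
\mathbb E\,G_{\alpha\beta}(\gamma)^2=\sum_S(\Sigma-2\kappa I)^S\ \mathbb E\,N_{2\kappa}(\partial_SG_{\alpha\beta})(\eta).
$$

The weights are nonnegative. By (4), (3) and the second inequality in (7), the expectation for $S=\{\alpha_1,\dots,\alpha_k\}$ is at least

$$
\mathbb EG_{\alpha\alpha_k}(\eta)^2\cdots\mathbb EG_{\alpha_1\beta}(\eta)^2\ \ge\ \mathbf X_{\alpha\alpha_k}\cdots\mathbf X_{\alpha_1\beta}.
$$

Summing over $S$ proves (11). ∎

A shift of order $\kappa$ in (10) is unavoidable. If $\eta$ is Gaussian white noise with covariance $\kappa I$, the left side equals $\mathbb V_{\Sigma+\kappa I}(\bar G^{\circ2})$.

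### B. The Loop Gain of the Mean System

Let $\mathcal M$ be LTI and $\eta$ strictly stationary. The mean system $\bar{\mathcal G}$ is then LTI. Put

$$
\mathbf G^\circ:=\sum_{t\ge1}\bar G_t^{\circ2}=\Big[\,\|\bar{\mathcal G}_{ij}\|_2^2\,\Big].
$$

**Theorem III.2.** *Let $\mathcal M$ be strictly causal and LTI, and let $\eta$ be stationary with intensity at most $\kappa$.*

1. *The loop is MSS if $\mathbf G^\circ$ is finite and $\rho\big((\Sigma+16\kappa I)\mathbf G^\circ\big)<1$.*
2. *The loop is MSS only if $\mathbf G^\circ$ is finite and, in case $\Sigma\ge2\kappa I$, $\rho\big((\Sigma-2\kappa I)\mathbf G^\circ\big)<1$.*

*Proof.* The sum over all lags of the Toeplitz kernel $\mathbb V_\Lambda(\bar G^{\circ2})$ is $\sum_k(\mathbf G^\circ\Lambda)^k\mathbf G^\circ$. For finite $\mathbf G^\circ$, this converges exactly when $\rho(\Lambda\mathbf G^\circ)<1$.

*"if")* By (10), the second moments of the entries of $G$ are summable over the lag. An entry of $\Gamma G$, $G\Gamma$ or $\Gamma G\Gamma$ is $G_{\alpha\beta}$ multiplied by $x_\alpha$, $x_\beta$ or both, and $G_{\alpha\beta}$ does not depend on these variables. So (7) applies with the extra factors. Since $\mathbb EN_{2\kappa}x_\alpha\le3\kappa$, each factor multiplies the bound (13) by at most $3\kappa+\max_i\Sigma_{ii}$. Thus all closed-loop kernels have summable second moments. For white inputs independent of the gains, this gives MSS.

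*"only if")* Take $d=0$ and $w$ with identity covariance. MSS implies that $\mathbb E\,G^{\circ2}$ is summable over the lag. Jensen's inequality and (11) give the two claims. ∎

The theorem determines the white-noise margin of a colored loop up to an additive error. Let $\sigma_*^2$ be the supremum of the $\sigma^2$ for which the loop with $\Sigma=\sigma^2I$ is MSS, or zero if there are none. If $\mathbf G^\circ$ is finite with positive spectral radius, then

$$
\frac1{\rho(\mathbf G^\circ)}-16\kappa\ \le\ \sigma_*^2\ \le\ \frac1{\rho(\mathbf G^\circ)}+2\kappa .
$$

### C. An Open-Loop Small-Gain Condition

The mean system depends on the law of $\eta$. The next condition uses only $\mathcal M$, $\kappa$ and a bound on $\Sigma$.

**Theorem III.3.** *Let $\mathcal M$ be strictly causal and LTI, with $\|\mathcal M\|_\infty<\infty$.*

1. *If $\Sigma\le\sigma^2I$ and*
$$
\sigma^2\|\mathcal M\|_{2,c}^2+50\,\kappa\,\|\mathcal M\|_1\|\mathcal M\|_\infty<1, \tag{15}
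$$
*then the loop is MSS for every stationary $\eta$ of intensity at most $\kappa$.*

2. *Let $n=1$, $\Sigma=\sigma^2$ and $\sum_t|M_t|<\infty$. Suppose the loop is MSS for every such $\eta$ and with every delay inserted after $\mathcal M$. Then*
$$
\sigma^2\|\mathcal M\|_2^2<1\qquad\text{and}\qquad\kappa\,\|\mathcal M\|_1\|\mathcal M\|_\infty\le8 .
$$

*Proof.* Part 2 is proved in Appendix B. For part 1, assume $\mathcal M\ne0$. Write $m_1,m_2,m_\infty$ for $\|\mathcal M\|_1,\|\mathcal M\|_{2,c},\|\mathcal M\|_\infty$, and put $\nu=\kappa m_1m_\infty<1/50$. We bound the mean system, which does not depend on $\zeta$.

Fix a horizon $T$ and $\mu\in[0,1]$. Use the gains $\mu\eta_t$ for $t\le T$ and zero afterwards; they have intensity at most $\kappa$. Indices below have time at most $T$. Let $y_\beta$ be the output, over all time, due to the unit impulse $w=e_\beta$. Define

$$
h_\beta=\mathbb E[\Gamma y_\beta],\qquad\epsilon=\max_\beta\|h_\beta\|_2,\qquad g=m_2+m_\infty\epsilon .
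$$

Since $\mathbb Ey_\beta=\mathcal M(e_\beta+h_\beta)$,

$$
\|\mathbb Ey_\beta\|_2\le g,\qquad|\mathbb E\hat y_\beta|\le\|\hat M\|\,(1+|\hat h_\beta|)\quad\text{a.e. on the circle.} \tag{16}
$$

Suppose for the moment that

$$
\epsilon\le\tfrac14\sqrt{m_1/m_\infty}. \tag{17}
$$

Then $g\le\frac54\sqrt{m_1m_\infty}$, so $16\kappa g^2\le25\nu\le\frac12$. The column sums of $\mathbf X=\bar G^{\circ2}$ are at most $g^2$. Hence those of $Q=\sum_{k\ge1}(16\kappa\mathbf X)^k$ are at most $32\kappa g^2$.

Fix $\lambda$ on the circle. The real and imaginary parts of each component of $\hat y_\beta(\lambda)$ are fixed linear functionals of the signal $u$ on $[0,T]$. Append these functionals to the finite matrix $M$ as extra rows at time $T+1$. Apply (10) with $\Sigma=0$ to those rows, subtract the squared means, and add. This gives

$$
\mathbb E|\hat y_\beta-\mathbb E\hat y_\beta|^2\le\sum_\alpha|\mathbb E\hat y_\alpha|^2\,Q_{\alpha\beta}.
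$$

By (16), followed by the triangle, Cauchy–Schwarz and Parseval relations,

$$
\begin{aligned}
\int\big(\mathbb E|\hat y_\beta-\mathbb E\hat y_\beta|^2\big)^{1/2}
&\le\int\|\hat M\|\Big[\Big(\sum_\alpha Q_{\alpha\beta}\Big)^{1/2}+\Big(\sum_\alpha Q_{\alpha\beta}|\hat h_\alpha|^2\Big)^{1/2}\Big]\\
&\le\sqrt{32\kappa}\;g\,\big(m_1+\sqrt{m_1m_\infty}\,\epsilon\big)\ \le\ \tfrac54\sqrt{32\kappa}\;g\,m_1 .
\end{aligned}
$$

Let $\phi$ be a deterministic signal of unit norm. At each frequency $\widehat{\Gamma\phi}$ has mean zero, and $\mathbb E|\widehat{\Gamma\phi}|^2\le\kappa$ by Lemma II.2. Parseval's relation gives

$$
\langle\phi,h_\beta\rangle=\int\mathbb E\big\langle\widehat{\Gamma\phi},\ \hat y_\beta-\mathbb E\hat y_\beta\big\rangle .
$$

Applying Cauchy–Schwarz at each frequency and maximizing over $\phi$ and $\beta$ yields

$$
\epsilon\le\tfrac54\sqrt{32}\,\kappa gm_1\le\tfrac{15}2\,\kappa gm_1\le\tfrac3{16}\sqrt{m_1/m_\infty}. \tag{18}
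$$

This is strictly stronger than (17). The quantity $\epsilon$ is continuous in $\mu$ and vanishes at $\mu=0$. Hence (17) and (18) hold for all $\mu\in[0,1]$.

At $\mu=1$, (18) gives $g\le m_2+\frac{15}2\nu g$, so $g^2\le m_2^2/(1-15\nu)$. The truncation does not affect the response up to time $T$, and $T$ is arbitrary. Every column sum of $\mathbf G^\circ$ therefore obeys the same bound, and

$$
\rho\big((\Sigma+16\kappa I)\mathbf G^\circ\big)\le\frac{\sigma^2m_2^2+16\nu}{1-15\nu}<1 .
$$

Theorem III.2 completes the proof. ∎

Condition (15) may be applied to $D\mathcal MD^{-1}$ for any positive diagonal $D$, since $D$ commutes with $\Gamma$. It is also unchanged by delays. In the setting of part 2 with $\sigma=0$, the delay-independent margin for $\kappa$ thus lies between $1/50$ and $8$ times $(\|\mathcal M\|_1\|\mathcal M\|_\infty)^{-1}$.

The open-loop $H^2$ norm cannot replace this product. For $\hat M=\lambda+m^{-1/2}\sum_{k=1}^m\lambda^k$ we have $\|\mathcal M\|_2\le2$, while $\|\mathcal M\|_1\|\mathcal M\|_\infty\ge\sqrt m$.

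## IV. Special Structures of the Noise

### A. Processes of Finite Intensity

A probability law $P$ on $\mathbb R^m$ satisfies Talagrand's inequality $T_2(\kappa)$ if every law $P'$ can be coupled with it so that $\mathbb E|x'-x|^2\le2\kappa D(P'\|P)$, where $D$ is relative entropy. We use three published facts.

- A finite or countable family of independent standard Gaussians satisfies $T_2(1)$ for the $\ell^2$ distance [18].
- The log-Sobolev inequality $\operatorname{Ent}f^2\le2\kappa\,\mathbb E|\nabla f|^2$ implies $T_2(\kappa)$ [19], [20].
- A density $e^{-U}$ with $\nabla^2U\succeq I/\kappa$ satisfies $T_2(\kappa)$ [19].

For a stationary finite Markov chain $\theta_t$ with transition matrix $(P_{ij})$ and gains $\eta_t=f(\theta_t)$, let $b=\max_{i,j}\|f(i)-f(j)\|_{\ell^1}$.

**Theorem IV.1.** *A zero-mean process $\eta$ has intensity at most $\kappa$ in each of the following cases.*

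1. *Every finite segment of $\eta$ satisfies $T_2(\kappa)$.*
2. *The process $\eta$ is the output of a possibly nonlinear filter of incremental $\ell^2$ gain at most $\sqrt\kappa$, driven by standard Gaussian white noise.*
3. *We have $\eta_t=f(\theta_t)$ with all $P_{ij}>0$, and $\kappa=\frac54b^2\chi$, where $\chi^2=\max P_{ij}P_{kl}/(P_{il}P_{kj})$.*
4. *We have $\eta_t=f(\theta_t)$, any two rows of $P^\tau$ differ by at most $\frac12$ in total variation for some $\tau\ge1$, and $\kappa=Cb^2\tau^2$ with a universal constant $C$. Every irreducible aperiodic chain has such a $\tau$.*
5. *The channels form mutually independent groups, each of intensity at most $\kappa$.*

*Proof.* 1) Taylor's formula and Cauchy–Schwarz give, for all $x$ and $x'$,

$$
|F(x')|^2\le N_{2\kappa}F(x)\prod_\alpha\Big(1+\frac{(x'_\alpha-x_\alpha)^2}{2\kappa}\Big)\le N_{2\kappa}F(x)\,e^{|x'-x|^2/2\kappa}.
$$

Let $P$ be the law of the segment, assume $Z=\mathbb E|F|^2>0$, and put $dP'=|F|^2dP/Z$. Take logarithms above and average over the coupling supplied by $T_2(\kappa)$. This gives

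$$
\log Z=\mathbb E_{P'}\log|F|^2-D(P'\|P)\le\mathbb E_P\log N_{2\kappa}F .
$$

2) A density with respect to the law of an output segment lifts to a density on the inputs with the same relative entropy. Couple the inputs by $T_2(1)$ and pass both through the filter. The output segment then satisfies $T_2(\kappa)$.

3), 4) See Appendix A.

5) Consider two groups, with expectations $\mathbb E_1,\mathbb E_2$. Let $N^{(2)}$ denote $N_{2\kappa}$ acting on the second group only. Then

$$
\mathbb E|F|^2\le\mathbb E_1\exp\mathbb E_2\log N^{(2)}F\le\exp\mathbb E_2\log\mathbb E_1N^{(2)}F\le\exp\mathbb E\log N_{2\kappa}F .
$$

The middle step is Jensen's inequality applied to $N^{(2)}F/\mathbb E_1N^{(2)}F$. The last step applies (6) to the vector of weighted derivatives in the second group. Induction handles more groups. ∎

By case 2 and Lemma II.2, the least intensity of a stationary Gaussian process is exactly the peak of its spectral density. Case 2 also covers centered Rayleigh and Rician fading amplitudes and saturated Gaussian signals. For the symmetric $\pm1$ Markov chain with positive transition probabilities, the spectral peak is $\chi$, and the least intensity lies between $\chi$ and $5\chi$.

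### B. Linear Statistics Do Not Suffice

These examples might suggest that a bound on the spectrum, or on the tails of all linear functionals, could replace (6). Neither can.

**Theorem IV.2.** *For every $\epsilon>0$ there are a number of gains $n$, an LTI system, and a stationary zero-mean process $\eta$ such that*

$$
\mathbb E\,e^{\langle\phi,\eta\rangle}\le e^{\|\phi\|_2^2}\ \text{ for all finitely supported }\phi,\qquad\rho(\mathbf G^\circ)=\|\mathcal M\|_1\|\mathcal M\|_\infty=\epsilon^2,
$$

*but the loop with $\gamma=\eta$ is not MSS.*

*Proof.* Let $n$ be a power of two with $\epsilon^6\log n>1$. Let $H$ be a symmetric orthogonal matrix with entries $\pm n^{-1/2}$. Put $\hat M=\epsilon\lambda H$ and $D_i=\sqrt n\,\mathrm{Diag}(He_i)$. With independent uniform indices $i_k$ and standard Gaussian vectors $g_k$, set

$$
\eta_{3k}=\sqrt{\log n}\;e_{i_k},\qquad\eta_{3k+1}=D_{i_k}g_k,\qquad\eta_{3k+2}=D_{i_{k+1}}Hg_k .
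$$

Multiply each vector $\eta_t$ by an independent random sign, and shift time by a uniform element of $\{0,1,2\}$. The result is stationary. The signs give $\bar G=M$, so both loop gains equal $\epsilon^2$.

Condition on the shift. Given the indices and signs, the Gaussian part has covariance $\preceq2I$. The remaining vectors are independent of one another. Using $\cosh s-1\le\frac12s^2e^{|s|}$ and $|\phi_i|\sqrt{\log n}\le\frac12(\phi_i^2+\log n)$, each has moment generating function

$$
\frac1n\sum_i\cosh\big(\phi_i\sqrt{\log n}\big)\le1+\frac{\log n}{2\sqrt n}\,|\phi|^2e^{|\phi|^2/2}\le e^{|\phi|^2}.
$$

This proves the tail bound.

If the shift is zero and $u_{3k}=e_{i_k}$, three passes around the loop give

$$
u_{3k+3}=\pm\,\epsilon^3\sqrt{\log n}\;\frac{|g_k|^2}n\;e_{i_{k+1}} .
$$

The impulse $w_0=e_1$ starts this recursion with probability $1/(3n)$. On that event, the second moment grows by a factor of at least $\epsilon^6\log n>1$ every three steps. ∎

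## V. Mean-Square Performance and Computations

Let a strictly causal LTI system have blocks $\mathcal M_{ij}$, $i,j\in\{1,2\}$. The first input is a disturbance, the first output measures performance, and the second pair is closed through the gains. Let $\mathbf G_{ij}^\circ$ be the matrices of squared $H^2$ norms of the four mean closed-loop blocks. Define

$$
J(\Lambda)=\mathbf 1^*\Big(\mathbf G_{11}^\circ+\mathbf G_{12}^\circ\Lambda\,(I-\mathbf G_{22}^\circ\Lambda)^{-1}\mathbf G_{21}^\circ\Big)\mathbf 1 .
$$

This is the white-noise performance formula of [1], evaluated on the mean system.

**Corollary V.1.** *Let $\eta$ be stationary with intensity at most $\kappa$. Suppose all $\mathbf G_{ij}^\circ$ are finite and $\rho\big((\Sigma+16\kappa I)\mathbf G_{22}^\circ\big)<1$. For an independent white disturbance with identity covariance, the limiting output variance is at most $J(\Sigma+16\kappa I)$. If $\Sigma\ge2\kappa I$, it is at least $J(\Sigma-2\kappa I)$.*

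*Proof.* Treat the disturbance channels as indices with zero rows in $M$, and the performance channels as indices with zero columns. They never occur inside a path. Apply Theorem III.1 and sum over lags. ∎

The mean system is a first-moment object, so it can be estimated by averaging impulse responses. For Markov gains it also has a finite realization. Let $\mathcal M$ have realization $(A,B,C)$, and let $\pi$ be the stationary law of the chain. The standard first-moment recursion [9] gives

$$
\bar G_t=C\sum_iZ_t(i),\qquad Z_1(i)=\pi_iB,\qquad Z_{t+1}(j)=\sum_iP_{ij}\big(A+B\,\mathrm{Diag}(f(i))\,C\big)Z_t(i).
$$

## VI. Conclusions and Discussion

For gains of finite intensity, temporal correlation has two effects on second moments. It replaces the nominal system by the mean closed-loop system, and its remaining effect is bounded by that of extra white noise with variance $16\kappa$. The first effect explains why the open-loop condition involves $\|\mathcal M\|_1\|\mathcal M\|_\infty$ instead of $\|\mathcal M\|_2^2$.

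The constants have not been optimized, and for $\kappa>0$ the conditions are not an exact test. The lower comparison needs a white component of variance at least $2\kappa$. Correlation across channels is allowed in $\eta$, but it enters the variance shift only through $\kappa$, so the exact condition of [1] for correlated white gains is not recovered. Continuous time, and a multivariable converse to (15), are not treated here.

## Appendix

### A. The Intensity of Markov Gains

Assume $b>0$, and let $F\not\equiv0$ depend on the times $0,\dots,T$.

*Proof of Theorem IV.1, case 3.* Put $k_0=b^2\chi/4$. Let $\tilde\eta=\eta+\xi$, where $\xi$ is independent Gaussian white noise of variance $2k_0$.

Conditioning on $\tilde\eta$ multiplies the path law of the chain by positive single-time factors. The conditional chain is Markov, and its transition matrices are row and column rescalings of $P$. The likelihood ratio of any two rows therefore lies in an interval $[s,\chi^2s]$. For $\chi=1$ the rows coincide. Otherwise, convexity bounds their total variation distance by

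$$
\frac{(1-s)(\chi^2s-1)}{s(\chi^2-1)}\le\delta:=\frac{\chi-1}{\chi+1}.
$$

Each transition contracts the oscillation of a function by $\delta$. The conditional covariance of $\langle\phi_t,\eta_t\rangle$ and $\langle\phi_{t'},\eta_{t'}\rangle$ is thus at most $\frac14b^2|\phi_t||\phi_{t'}|\delta^{|t-t'|}$ in absolute value. Since $(1+\delta)/(1-\delta)=\chi$, we get $\operatorname{Cov}(\eta\mid\tilde\eta)\preceq k_0I$.

The density $e^{-U}$ of $\tilde\eta$ satisfies

$$
\nabla^2U=\frac I{2k_0}-\frac{\operatorname{Cov}(\eta\mid\tilde\eta)}{4k_0^2}\succeq\frac I{4k_0}.
$$

So $\tilde\eta$ satisfies $T_2(4k_0)$. Case 1 and two uses of Jensen's inequality in $\xi$ give

$$
\mathbb E|F(\eta)|^2\le\mathbb E|F(\tilde\eta)|^2\le\exp\mathbb E\log N_{8k_0}F(\tilde\eta)\le\exp\mathbb E\log N_{10k_0}F(\eta).
$$

This is (6) with $\kappa=5k_0$. ∎

*Proof of Theorem IV.1, case 4.* By scaling, take $b=1$. Two copies of the chain can be coupled so that they agree from step $\ell$ on, with $\mathbb P(\ell>k\tau)\le2^{-k}$. In particular $\mathbb E\ell\le2\tau$. Maximizing over the two initial states, define

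$$
w_k=\max\Big(\mathbb E\big[e^{\ell/4\tau}1_{\ell>k}\big]\Big)^{1/2},\qquad W=\sum_{k\ge0}w_k,\qquad a_*=\max(64\tau^2,2W^2).
$$

Since $e^{1/4}<2$, the sum $W$ is at most a universal multiple of $\tau$.

Take time-dependent levels $a_t\ge a_*$, and put

$$
\varphi_a=\log N_aF,\qquad p_\alpha=\frac{N_a(\partial_\alpha F)}{N_aF},\qquad p_t=\max_ip_{(t,i)} .
$$

As a function of $x_\alpha$, the quantity $N_aF$ has the form $|A+x_\alpha B|^2+a_\alpha|B|^2$ with $|B|^2=N_a(\partial_\alpha F)$. Hence

$$
p_\alpha\le1/a_*,\qquad|\partial_\alpha\varphi_a|\le\min\big(a_*^{-1/2},\,2\sqrt{p_\alpha}\big).
$$

Apply the bound $a_*^{-1/2}$ to both $F$ and $\partial_\alpha F$. It shows that a displacement $h$ changes $\sqrt{p_\alpha}$ by a factor of at most $e^{\|h\|_{\ell^1}/8\tau}$. So if two gain paths differ only at times $j,\dots,j+\ell-1$, integration along the segment between them gives

$$
|\varphi_a(\eta)-\varphi_a(\eta')|\le\min\Big(\frac\ell{8\tau},\ 2e^{\ell/8\tau}\sum_{k<\ell}\sqrt{p_{j+k}(\eta)}\Big). \tag{19}
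$$

Let $\mathbb E_j$ denote expectation given $\theta_0,\dots,\theta_j$, with $\mathbb E_{-1}=\mathbb E$. Fix the states before time $j$, and regard $\Psi=\mathbb E_j\varphi_a$ as a function of $\theta_j$. By coupling and (19), its oscillation is at most $1/4$. Two uses of Cauchy–Schwarz also give, for every state $\theta'$,

$$
|\Psi(\theta_j)-\Psi(\theta')|^2\le2\,\mathbb E_jR,\qquad R:=2W\sum_kw_k\,p_{j+k}\le1 .
$$

The conditional variance of $\Psi$ is therefore at most $\mathbb E_{j-1}R$. Since $e^s\le1+s+s^2$ for $|s|\le1$,

$$
\log\mathbb E_{j-1}e^\Psi\le\mathbb E_{j-1}(\varphi_a+R).
$$

Now raise the level at each time $j+k$ by $4Ww_k$, and call the new levels $a'$. By (3), $N_{a'}F\ge(1+2R)N_aF\ge e^RN_aF$. Hence

$$
\mathbb E_{j-1}\exp\mathbb E_j\varphi_a\le\exp\mathbb E_{j-1}\varphi_{a'} .
$$

Apply this for $j=T,\dots,0$, starting from $a\equiv a_*$. Each level rises by at most $4W^2$ in total. Therefore

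$$
\mathbb E|F|^2\le\mathbb EN_{a_*}F\le\exp\mathbb E\log N_{a_*+4W^2}F,
$$

and $a_*+4W^2$ is at most a universal multiple of $\tau^2$. ∎

### B. Proof of Necessity in Theorem III.3

Taking $\eta=0$ in Theorem III.2 gives $\sigma^2\|\mathcal M\|_2^2<1$. Suppose now that $\kappa\|\mathcal M\|_1\|\mathcal M\|_\infty>8$. We construct a noise and a delay for which the mean system has infinite $H^2$ norm.

Choose $\lambda_0$ on the circle with $|\hat M(\lambda_0)|=\|\mathcal M\|_\infty$. By $L^1$–$L^\infty$ duality and Fejér approximation, there are trigonometric polynomials $q(\omega)=\sum_{|l|\le L}q_le^{il\omega}$ with $|q|\le1$ for which $\sum_lq_lM_l\lambda_0^l$ is arbitrarily close to $\|\mathcal M\|_1$. The polynomials with coefficients $\operatorname{Re}q_l$ and $\operatorname{Im}q_l$ are also bounded by $1$, and one of them gives a sum of at least half the modulus. So there is a polynomial $p$ with real coefficients and $|p|\le1$ such that

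$$
|\hat M(\lambda_0)K(\lambda_0)|>1,\qquad K(\lambda):=\frac\kappa4\sum_{l\ge1}p_lM_l\lambda^l .
$$

For an integer $m>L$, let $\eta$ be stationary Gaussian with spectral density

$$
\frac\kappa2\Big(1+\operatorname{Re}\big(e^{im\omega}p(\omega)\big)\Big)\in[0,\kappa].
$$

Its intensity is at most $\kappa$. Its covariance is $\kappa p_l/4$ at lag $m+l$ for $|l|\le L$, and zero beyond lag $m+L$.

Close the loop around $\lambda^m\hat M$. Consecutive gains on a path are more than $m$ steps apart, so nonconsecutive ones are uncorrelated. In Wick's formula only the pairing $(1,2),(3,4),\dots$ survives, and each pair contributes $\lambda^mK$. The transfer function $\bar G(\lambda)$ of the mean system therefore satisfies, as a formal power series,

$$
\bar G(\lambda)\,\big(1-\lambda^{2m}\hat M(\lambda)K(\lambda)\big)=\lambda^m\hat M(\lambda).
$$

If the loop were MSS, $\bar G(\lambda)$ would be analytic in the open disc. Then $1-\lambda^{2m}\hat MK$ could not vanish there, because $\lambda^m\hat M\ne0$ at any such zero.

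Let $\lambda_m$ be a $2m$-th root of unity nearest to $\lambda_0$, and substitute $\lambda=\lambda_me^{-s/2m}$ with $\operatorname{Re}s>0$. As $m\to\infty$, the function $1-\lambda^{2m}\hat MK$ converges locally uniformly to $1-e^{-s}\hat M(\lambda_0)K(\lambda_0)$. This limit has a zero with $\operatorname{Re}s>0$. By Hurwitz's theorem there is a zero in the open disc for all large $m$, and those loops are not MSS. ∎
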